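# The size of the set of σ-supported points in finite dimensional normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Q$ be a convex body in a normed space of finite dimension $n\ge2$. For compact sets $\Omega\subset Q$, we ask how large the $(n-1)$-dimensional measure can be of the set of points at which the σ-supporting function is at most $1-\varepsilon$ for some unit functional. In the Euclidean plane the supremum is exactly the perimeter of $Q$ divided by $\varepsilon(2-\varepsilon)$. For every norm of class $C^2$ it is asymptotic to $\varepsilon^{-n/2}$ times an explicit curvature integral as $\varepsilon\to0$. For an arbitrary norm it lies between constant multiples of $\varepsilon^{-1}$ and $\varepsilon^{-n/2}$, and every intermediate exponent occurs for some norm.

**Key words:** Supporting cone, conic gap, Hausdorff measure, nonconvex optimization

## 1. Introduction

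Optimality conditions for nonconvex problems can be obtained by supporting the feasible set with cones instead of half-spaces. This idea underlies the weak subdifferential [2], the cone separation theorem of [11], and the conditions in [12]. In [9, 10], the function $\sigma_\Omega(x^*;\bar x)$ is used to detect a conic gap of a set $\Omega$ at $\bar x$, and the hypothesis $\sigma_\Omega(x^*;\bar x)<1$ leads to nontrivial multipliers. The norms for which the corresponding cones can be made arbitrarily narrow in every direction were recently characterized in [8].

These works do not ask at how many points such a hypothesis can hold. For a convex set the supported points form the boundary, whose area is at most that of any enclosing convex body. For nonconvex sets, the closest results that we know concern Euclidean cone conditions. Sets whose boundary points are vertices of infinite exterior cones of a fixed opening are called lighthouse sets in [5], where their boundaries are shown to have zero volume. It is classical that a uniform cone condition gives a covering by finitely many Lipschitz graphs, and hence finite area; see [3] and [1, Section 3] for estimates of this kind. We have found no result giving the optimal dependence on the opening, or on the norm.

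In this paper, we study the largest possible area $M(\varepsilon)$ of the set of points where $\sigma_\Omega\le1-\varepsilon$ for some unit functional, as $\Omega$ ranges over the compact subsets of a convex body in $\mathbb R^n$. We find $M(\varepsilon)$ exactly in the Euclidean plane, and asymptotically for every $C^2$ norm in every dimension. For arbitrary norms we find the range of possible growth exponents. In particular, $M(\varepsilon)$ has order $1/\varepsilon$ in every normed plane, whereas for $n\geq 3$ the order depends on the norm.

The upper estimates count escaping rays, in the manner of the Cauchy–Crofton formula. In the Euclidean case this is routine, and the point is that the result is sharp. For general norms we weight the rays by means of the nearest point map, a device used by Dudley [6] and by Bronshtein and Ivanov [4] in polytope approximation. The lower estimates use cavities with small openings. The idea of covering almost all of a boundary with the openings of a hierarchy of cavities comes from the billiard constructions of Plakhov and Gouveia [14] and Plakhov [13].

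The paper is organized as follows. Section 2 contains notations and preliminaries. Upper estimates are proved in Section 3, and the cavities are constructed in Section 4. Section 5 treats Euclidean and smooth norms. Arbitrary norms and the consequence for optimality conditions are considered in Section 6.

## 2. Notations

Throughout, $\mathbf X=(\mathbb R^n,\|\cdot\|)$, $n\ge2$, and $m=n-1$. The unit ball, unit sphere, and dual unit sphere are $\mathbf B$, $\mathbf U$, and $\mathbf U^*$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, and $S$ for the Euclidean unit sphere. The symbol $\mathcal H$ denotes $m$-dimensional Hausdorff measure, $|A|$ is the Lebesgue measure of $A\subset\mathbb R^m$, and $\kappa_k$ is the volume of the Euclidean unit ball of $\mathbb R^k$.

We fix a convex body $Q$, that is, a compact convex set with nonempty interior. Let $b_Q(z)$ be $|z|$ times the area of the orthogonal projection of $Q$ along $z$, with $b_Q(0)=0$. The letters $c,C$ denote positive constants that may depend on $\mathbf X$ and $Q$, but not on $\varepsilon$.

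For $\bar x\in\Omega$, put $\mathbf K=\operatorname{cl}\operatorname{cone}(\Omega-\bar x)$. Following [10], $\Omega$ has a conic gap at $\bar x$ if $\mathbf K\ne\mathbf X$, and
$$\sigma_\Omega(x^*;\bar x)=\sup_{y\in\mathbf K\cap\mathbf U}\langle x^*,y\rangle\qquad(\sup\emptyset=-\infty).$$

**Definition 2.1** *For $0<\varepsilon<1$ and compact $\Omega$, let*
$$G_\varepsilon(\Omega)=\{x\in\Omega:\ \sigma_\Omega(x^*;x)\le1-\varepsilon\text{ for some }x^*\in\mathbf U^*\},$$
$$M(\varepsilon)=\sup\{\mathcal H(G_\varepsilon(\Omega)):\ \Omega\subset Q\text{ compact}\}.$$

The set $G_\varepsilon(\Omega)$ is compact. The inequality $\sigma_\Omega(x^*;x)\le1-\varepsilon$ says that $x+\mathbf C(x^*,\varepsilon)$ misses $\Omega$, where
$$\mathbf C(x^*,\varepsilon)=\{z:\langle x^*,z\rangle>(1-\varepsilon)\|z\|\}$$
is a nonempty open convex cone. Taking $\Omega=Q$ shows that $M(\varepsilon)\ge\mathcal H(\partial Q)$.

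Rescaling the norm does not change this family of cones. We may therefore assume, when convenient, that
$$|z|\le\|z\|\le\Lambda|z|,\quad\text{with equality on the left for some }z\neq0.\tag{2.1}$$

We use two standard facts; see [7].

**Proposition 2.2** *(a) If a Borel set $G$ is covered by finitely many Lipschitz graphs, has unit normal $\nu$, and is projected injectively along $\omega\in S$, then the area of its projection is $\int_G|\langle\nu,\omega\rangle|\,d\mathcal H$.*

*(b) (Cauchy's formula) $\int_S b_Q(\omega)\,d\omega=\kappa_m\mathcal H(\partial Q)$.*

## 3. Upper estimates

All our upper estimates come from choosing a measure in the following lemma.

**Lemma 3.1** *Let $\mu$ be a finite Borel measure on $\mathbb R^n$ with bounded support, and let $\phi>0$. Suppose that*
$$\int_{\mathbf C(x^*,\varepsilon)}\langle\nu,z\rangle\,d\mu(z)\ge\phi\tag{3.1}$$
*whenever $x^*\in\mathbf U^*$, $\nu\in S$, and $\langle\nu,\cdot\rangle>0$ on $\mathbf C(x^*,\varepsilon)$. Then $M(\varepsilon)\le\phi^{-1}\int b_Q\,d\mu$.*

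**Proof:** Let $G=G_\varepsilon(\Omega)$. By compactness of $\mathbf U^*$, there are finitely many open circular cones such that each $\mathbf C(x^*,\varepsilon)$ contains one of them. Hence $G$ is a finite union of compact subsets of Lipschitz graphs.

By the theorems of Rademacher and Lebesgue, at almost every $x\in G$ there is a tangent hyperplane, each of whose vectors is a limit of vectors $(y_i-x)/t_i$ with $y_i\in G$ and $t_i>0$. If $x+\mathbf C(x^*,\varepsilon)$ misses $\Omega$, this hyperplane is disjoint from the open cone $\mathbf C(x^*,\varepsilon)$. Thus its unit normal $\nu(x)$ has constant sign on that cone.

Consider the Borel set
$$R=\{(x,z)\in G\times\mathbb R^n:\ x+tz\notin\Omega\text{ for all }t>0\}.$$
By (3.1), $\int\mathbf 1_R(x,z)|\langle\nu(x),z\rangle|\,d\mu(z)\ge\phi$ for almost every $x\in G$. For fixed $z\neq0$, a line parallel to $z$ contains at most one point $x$ with $(x,z)\in R$. Proposition 2.2(a) therefore gives
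$$\int_G\mathbf 1_R(x,z)|\langle\nu(x),z\rangle|\,d\mathcal H(x)\le b_Q(z).$$
Fubini's theorem completes the proof. □

The next theorem requires no smoothness or strict convexity.

**Theorem 3.2** *(a) For every norm, $M(\varepsilon)\le C\varepsilon^{-n/2}$ for $0<\varepsilon<1$.*

*(b) If $\mathcal N\subset\mathbf B$ is finite and $\max_{z\in\mathcal N}\langle x^*,z\rangle\ge1-\varepsilon/2$ for all $x^*\in\mathbf U^*$, then $M(\varepsilon)\le C\,\#\mathcal N/\varepsilon$.*

**Proof:** Assume (2.1), so that $1\le|x^*|\le\Lambda$ on $\mathbf U^*$. Fix $x^*$ and $\nu$ as in Lemma 3.1, and write $\mathbf C=\mathbf C(x^*,\varepsilon)$. If $z\in\mathbf B$ and $\langle x^*,z\rangle\ge1-\varepsilon/2$, then $z+\frac\varepsilon4\mathbf B\subset\mathbf C$. Hence
$$z\in\mathbf C\quad\text{and}\quad\langle\nu,z\rangle\ge\varepsilon/(4\Lambda).\tag{3.2}$$
The counting measure on $\mathcal N$ now gives (b).

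For (a), let $\pi(p)$ be the Euclidean nearest point of $\mathbf B$ to $p$. It is the gradient of the $C^1$ function
$$\Phi(p)=\max_{z\in\mathbf B}\big(\langle p,z\rangle-\tfrac12|z|^2\big).$$
Let $\mu$ be the image under $\pi$ of Lebesgue measure on $\{|p|\le2\Lambda+3\}$. It suffices to prove (3.1) with $\phi=c\varepsilon^{n/2}$.

Choose $z_0\in\mathbf U$ with $\langle x^*,z_0\rangle=1$. For $t\in[1,2]$, $|q|^2\le\varepsilon/2$, and $\tau\in[0,1]$, put
$$p(\tau)=z_0+tx^*+q-\tau\nu,\qquad z(\tau)=\pi(p(\tau)),\qquad d(\tau)=1-\langle x^*,z(\tau)\rangle\ge0.$$
All these points $p(\tau)$ lie in the ball used to define $\mu$. Set
$$I(\tau)=\int_0^\tau\langle\nu,z(s)\rangle\,ds=\Phi(p(0))-\Phi(p(\tau)).$$
Testing the maximum in $\Phi(p(0))$ with $z_0$, and writing $z=z(\tau)$, we obtain
$$I(\tau)\ge t\,d(\tau)+\tfrac12|z-z_0|^2-\langle q,z-z_0\rangle+\tau\langle\nu,z\rangle\ge d(\tau)-\tfrac\varepsilon4+\tau\langle\nu,z\rangle.\tag{3.3}$$

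In particular, $d(0)\le\varepsilon/4$. If $d<\varepsilon/2$ throughout $[0,1]$, then (3.2) gives $I(1)\ge\varepsilon/(4\Lambda)$. Otherwise let $\tau_1$ be the first time at which $d=\varepsilon/2$. Then (3.2) holds on $[0,\tau_1]$, and (3.3) gives $I(\tau_1)\ge\varepsilon/4$. In both cases,
$$\int_0^1\mathbf 1_{\mathbf C}(z(\tau))\langle\nu,z(\tau)\rangle\,d\tau\ge\varepsilon/(4\Lambda).\tag{3.4}$$

Let $u=x^*/|x^*|$. Suppose first that the component of $u$ orthogonal to $\nu$ has length at least $1/(8\Lambda)$. Restrict $q$ to the $(n-2)$-dimensional space $\{u,\nu\}^\perp$. The affine map $(t,q,\tau)\mapsto p$ has Jacobian at least $1/(8\Lambda)$. Integrating (3.4) in $t$ and $q$ gives (3.1) with $\phi=c\,\varepsilon^{(n-2)/2}\varepsilon$.

Otherwise $\nu$ is within $1/(4\Lambda)$ of $u$ or $-u$. Since $\langle u,z(0)\rangle\ge1/(2\Lambda)$, $|z(0)|\le1$, and $z(0)\in\mathbf C$, we have $\langle\nu,z(0)\rangle\ge1/(4\Lambda)$. Take $\tau=0$ and integrate over $t$ and $q\in u^\perp$. This gives (3.1) with $\phi=c\varepsilon^{(n-1)/2}\ge c\varepsilon^{n/2}$. □

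## 4. Cells and lower estimates

Fix $\varepsilon$ and a unit vector $\nu$, and choose orthonormal coordinates with $e_n=\nu$. For $A\subset\mathbb R^m$, put
$$\Gamma(A)=\{t(a,1):t>0,\ a\in A\}.$$
We call $a$ the *slope* of the vector $t(a,1)$. A bounded open set $A$ is *admissible* if $\Gamma(A)=\mathbf C(x^*,\varepsilon)$ for some $x^*\in\mathbf U^*$.

**Definition 4.1** *Let $D\subset\mathbb R^m$ be open. A $D$-cell is a pair of compact sets $E\subset Z\subset\{z_n\le0\}$ with the following properties.*

1. *The window $W=\{y:(y,0)\in Z\}$ has positive measure.*
2. *There is a compact $D'\subset D$ such that every $x\in E$ has an admissible set $A_x\subset D'$ satisfying*
$$(x+\Gamma(A_x))\cap E=\emptyset,\qquad(x+\Gamma(A_x))\cap\{z_n\le0\}\subset Z.$$

*Let $Y(D)=Y_{\nu,\varepsilon}(D)$ be the supremum of $\mathcal H(E)/|W|$ over all $D$-cells.*

We allow $E=\emptyset$. The function $Y$ is monotone. Since $D'$ is compact, $D_k\uparrow D$ implies $Y(D_k)\uparrow Y(D)$. Dilations and horizontal translations of a cell are cells with the same ratio $\mathcal H(E)/|W|$; we call them *copies*.

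A cell may be much wider than its window. The next lemma shows that this causes no loss.

**Lemma 4.2** *Let $(E,Z)$ be a cell, $O\subset\mathbb R^m$ a bounded open set, and $\eta>0$. There are finitely many pairwise disjoint copies $Z_i\subset O\times(-\eta,0]$ whose windows have total measure at least $(1-\eta)|O|$.*

**Proof:** Choose an open cube $\Delta$ containing the horizontal projection of $Z$. Suppose that finitely many copies have been chosen, and let $O'$ be the open set obtained from $O$ by removing their windows.

Take a finite union $F\subset O'$ of closed dyadic cubes with $|F|\ge|O'|/2$. The compact set $F\times\{0\}$ has positive distance from the chosen copies. Subdivide $F$ into equal small cubes, and place a copy under each one by the homothety that takes $\Delta$ to its interior. If the cubes are small enough, the new copies have depth less than $\eta$ and miss the old ones. Their windows cover at least the fixed fraction $|W|/(2|\Delta|)$ of $O'$. Finitely many repetitions prove the lemma. □

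**Proposition 4.3** *If $P\subset Q$ is an $n$-dimensional convex polytope with facets $F$ and outer unit normals $\nu_F$, then*
$$M(\varepsilon)\ge\sum_F\mathcal H(F)\,Y_{\nu_F,\varepsilon}(\mathbb R^m).$$

**Proof:** In each facet choose a relatively open set of nearly full measure whose closure lies in the relative interior of the facet. Sufficiently shallow prisms under these sets lie in $P$ and are disjoint. Fill them with copies of cells by Lemma 4.2, and let $\Omega$ be the union of the sets $E$ of all copies.

The cone attached to $x\in\Omega$ stays in its own copy until it crosses the hyperplane of the facet, after which it is outside $P$. Hence it misses $\Omega$, and $G_\varepsilon(\Omega)=\Omega$. Adding the areas and taking suprema gives the result. □

The simplest cell is a long groove.

**Lemma 4.4** *Let $A$ be admissible with $\operatorname{cl}A\subset D$. Let $u\in\mathbb R^m$ be a unit vector, and let $\alpha<\beta$ be the infimum and supremum of $\langle u,\cdot\rangle$ on $A$. Then*
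$$Y(D)\ge\frac{\sqrt{1+\alpha^2}+\sqrt{1+\beta^2}}{\beta-\alpha}\ge\max\Big\{1,\frac2{\beta-\alpha}\Big\}.$$

**Proof:** Let $T$ be the closed ball of radius $R$ in $u^\perp\subset\mathbb R^m$, and put $V=(T\times\{-1\})+\Gamma(A)$. This is an open convex set, and $\operatorname{cl}V+\Gamma(A)\subset V$. Therefore
$$E=\partial V\cap\{z_n\le0\},\qquad Z=\operatorname{cl}V\cap\{z_n\le0\}$$
form a $D$-cell. Its window $T+\operatorname{cl}A$ has measure at most $(\beta-\alpha)\kappa_{m-1}(R+R_0)^{m-1}$, where $R_0=\sup_A|a|$.

If $a\in\operatorname{cl}A$ attains $\alpha$ or $\beta$, then $E$ contains the flat piece $(T\times\{-1\})+[0,1](a,1)$. Its area is $\kappa_{m-1}R^{m-1}\sqrt{1+\langle u,a\rangle^2}$. The two pieces overlap in a null set, and we let $R\to\infty$. □

We now place cells on screens behind a common opening. Let $H\subset\mathbb R^m$ be nonempty, bounded, open, and convex. From $z=(y,-h)$, $h>0$, the slopes of the rays through $H\times\{0\}$ form the set $V(z)=(H-y)/h$.

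**Lemma 4.5** *Let $P_j=O_j\times\{-h_j\}$ be finitely many screens with disjoint closures, where $h_j>0$ and $O_j$ is nonempty, bounded, and open. Let $D_j\subset D$ be open, with $D_j\subset V(z)$ for every $z\in P_j$. Suppose that $\operatorname{cl}P_j+\Gamma(D_j)$ misses $\operatorname{cl}P_i$ for $i\ne j$. Then*
$$Y(D)\ge\frac1{|H|}\sum_j|O_j|\,Y(D_j).$$

**Proof:** Choose a $D_j$-cell for each $j$, with compact slope set $D_j'$. The closed set $K_j=\operatorname{cl}P_j+(\Gamma(D_j')\cup\{0\})$ has positive distance from the other screens. By Lemma 4.2, place copies of the $j$th cell under $P_j$, with windows covering nearly all of $P_j$. Take them so shallow that they miss all $K_i$, $i\neq j$, and all copies under other screens.

A cone attached to a point of such a copy lies in that copy up to height $-h_j$, and in $K_j$ above that height. It therefore meets no other copy. Moreover, $K_j$ meets $\{z_n=0\}$ inside $\operatorname{cl}H\times\{0\}$.

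Let $E$ be the union of the sets $E$ of the copies. Let $Z$ be the union of the copies, the sets $K_j\cap\{z_n\le0\}$, and $\operatorname{cl}H\times\{0\}$. This is a $D$-cell with window $\operatorname{cl}H$, and the estimate follows. □

Two arrangements of screens will be needed. For a cube or interval $\Delta$, we write $k\Delta$ for its concentric dilate.

**Proposition 4.6** *(a) For every open $D$ and every $H$ as above,*
$$Y(D)\ge\frac1{|H|}\int_{\mathbb R^m}Y(D\cap(H+y))\,dy.\tag{4.1}$$

*(b) If finitely many open cubes $\Delta_j$, parallel to the axes, satisfy $\operatorname{cl}\Delta_i\cap\operatorname{cl}(3\Delta_j)=\emptyset$ for $i\ne j$, then*
$$Y(\mathbb R^m)\ge2^{-m}\sum_jY(\Delta_j).\tag{4.2}$$

**Proof:** (a) For a closed dyadic cube $O$, let $D_O=\{a\in D:a-O\subset H\}$. This set is open and lies in $V(-y,-1)=H+y$ for every $y\in O$. Screens at the same depth do not obstruct one another. Apply Lemma 4.5 to slightly shrunken screens $(-\operatorname{int}O)\times\{-1\}$. We obtain $|H|Y(D)\ge\sum_O|O|Y(D_O)$, where $O$ runs over one dyadic generation. As the cubes shrink to $y$, the sets $D_O$ increase to $D\cap(H+y)$. Monotone convergence gives (4.1).

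(b) Let $H=(-1,1)^m$ and $\Delta_j=c_j+r_jH$. Take $h_j=1/(2r_j)$, $O_j=\{-h_ja:a\in\Delta_j\}$, and $D_j=\Delta_j$. Then $|O_j|=2^{-m}|H|$, and $V(-h_ja,-h_j)=a+2r_jH$. Thus $\Delta_j\subset V(z)\subset3\Delta_j$ for $z\in\operatorname{cl}P_j$.

Suppose that a closed ray from $\operatorname{cl}P_j$ with slope $a\in\Delta_j$ meets $\operatorname{cl}P_i$ at $z$. The ray continues through $H\times\{0\}$, so $a\in V(z)\subset3\Delta_i$. This forces $i=j$. Hence the hypotheses of Lemma 4.5 hold. □

## 5. Euclidean and smooth norms

For the Euclidean norm, $\mathbf C(x^*,\varepsilon)$ is the circular cone with axis $x^*$ and half-angle $\theta$, where $\cos\theta=1-\varepsilon$ and $\sin^2\theta=\varepsilon(2-\varepsilon)$. Since $G_\varepsilon(G_\varepsilon(\Omega))=G_\varepsilon(\Omega)$, the number $M(\varepsilon)$ is also the supremum of the boundary areas of the $2\theta$-lighthouse sets of [5] contained in $Q$.

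**Theorem 5.1** *Let $\mathbf X$ be Euclidean, $0<\varepsilon<1$, and $\cos\theta=1-\varepsilon$.*

*(a) In every dimension, $M(\varepsilon)\le\mathcal H(\partial Q)/\sin^n\theta$.*

*(b) If $n=2$, then*
$$M(\varepsilon)=\frac{\mathcal H(\partial Q)}{\varepsilon(2-\varepsilon)}.$$

*(c) If $\theta<\pi/4$, then $M(\varepsilon)\ge\mathcal H(\partial Q)/\sin^{n-1}2\theta$.*

**Proof:** (a) Use surface measure on $S$ in Lemma 3.1. The integral of $\omega$ over $S\cap\mathbf C(x^*,\varepsilon)$ equals $\kappa_m\sin^m\theta\,x^*$. If $\nu$ is positive on this cone, then $\langle\nu,x^*\rangle\ge\sin\theta$. Thus $\phi=\kappa_m\sin^n\theta$ satisfies (3.1), and Cauchy's formula gives (a).

(b) By Proposition 4.3 and approximation of $Q$ by inscribed polygons, it suffices to prove $Y(\mathbb R)\ge1/\sin^2\theta$.

Let $p=(0,0)$ and $q=(1,0)$. For $0<\alpha<\beta<\pi$, let $z(\alpha,\beta)$ be the point of the lower half-plane from which $q$ and $p$ are seen at polar angles $\alpha$ and $\beta$, respectively. The sine rule gives
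$$|z-p|=\frac{\sin\alpha}{\sin(\beta-\alpha)},\qquad|z-q|=\frac{\sin\beta}{\sin(\beta-\alpha)}.\tag{5.1}$$

Choose $0<\alpha_1<\dots<\alpha_k<\pi-2\theta$, and put $\beta_j=\alpha_j+2\theta$. Let $\Gamma_j$ be the open cone with polar angles in $(\alpha_j,\beta_j)$; its slope set is admissible. Define
$$V=\bigcup_j\big(z(\alpha_j,\beta_j)+\Gamma_j\big).$$
Every $x\in\operatorname{cl}V$ satisfies $x+\Gamma_j\subset V$ for some $j$. Therefore the parts of $\partial V$ and $\operatorname{cl}V$ in the closed lower half-plane form a cell $(E,Z)$ with window $[0,1]$.

The point $z(\alpha,\beta)$ lies in the $j$th member of this union exactly when $\alpha<\alpha_j$ and $\beta>\beta_j$. Hence, for $j<k$, the set $E$ contains the two segments
$$\{z(\alpha_j,\beta):\beta_j\le\beta\le\beta_{j+1}\},\qquad\{z(\alpha,\beta_{j+1}):\alpha_j\le\alpha\le\alpha_{j+1}\}.$$
Differentiating (5.1), we find that their lengths are
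$$\int_{\beta_j}^{\beta_{j+1}}\frac{\sin\alpha_j}{\sin^2(\beta-\alpha_j)}\,d\beta,\qquad\int_{\alpha_j}^{\alpha_{j+1}}\frac{\sin\beta_{j+1}}{\sin^2(\beta_{j+1}-\alpha)}\,d\alpha.$$
As the partition of $(0,\pi-2\theta)$ is refined, the total length of these segments tends to
$$\int_0^{\pi-2\theta}\frac{\sin\alpha+\sin(\alpha+2\theta)}{\sin^22\theta}\,d\alpha=\frac{2(1+\cos2\theta)}{\sin^22\theta}=\frac1{\sin^2\theta}.$$

(c) Consider the ball with center $-e_n$ and radius $R=1/\cos2\theta$, and let $v$ be its top point. Its interior meets $\{z_n=0\}$ in a disc $H$ of radius $\tan2\theta$. The part of its sphere above this hyperplane is the cap $\{|w-v|<2R\sin\theta\}$.

Let $x=(-y,-1)$ with $|y|<R$, and extend the segment from $v$ through $x$ to a point $x'$ of the sphere. This chord makes an angle greater than $\pi/4$ with the tangent hyperplane at $x'$. Thus a ray from $x'$ making an angle $\gamma<\theta$ with $v-x'$ enters the ball. By the sine rule it leaves at a point $w$ with $|w-v|\le2R\sin\gamma$, so it passes through $H$.

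The closed cone with vertex $x$, axis $v-x$, and half-angle $\theta$ lies in the open cone formed by these rays. Hence $H+y$ contains the closure of an admissible set, and $Y(H+y)\ge1$ by Lemma 4.4. Now (4.1) gives $Y(\mathbb R^m)\ge(R/\tan2\theta)^m=\sin^{-m}2\theta$. Apply Proposition 4.3 to polytopes approximating $Q$. □

By (c), for fixed $\varepsilon<1-1/\sqrt2$ the ratio $M(\varepsilon)/\mathcal H(\partial Q)$ grows exponentially with $n$. Thus there is no dimension-free estimate in this range.

Suppose next that the norm is of class $C^2$ away from the origin. For $\omega\in S$, let $L(\omega)$ be the Hessian of the norm at $\omega$, restricted to $\omega^\perp$ and divided by $\|\omega\|$. This is a positive semidefinite operator; let $\lambda(\omega)$ be its largest eigenvalue. The next theorem gives the exact leading term of $M(\varepsilon)$.

**Theorem 5.2** *For every norm of class $C^2$ on $\mathbb R^n\setminus\{0\}$,*
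$$\lim_{\varepsilon\downarrow0}(2\varepsilon)^{n/2}M(\varepsilon)=\frac1{\kappa_{n-1}}\int_S\sqrt{\lambda(\omega)\det L(\omega)}\;b_Q(\omega)\,d\omega>0.\tag{5.2}$$
*For the Euclidean norm the limit is $\mathcal H(\partial Q)$, so Theorem 5.1(a) is asymptotically sharp in every dimension.*

**Proof:** Put $\rho=\sqrt{\lambda\det L}$, and let $x^*_\omega$ be the gradient of the norm at $\omega$. Every element of $\mathbf U^*$ is of this form. Uniformly in $\omega\in S$, for small $v\perp\omega$,
$$1-\frac{\langle x^*_\omega,\omega+v\rangle}{\|\omega+v\|}=\tfrac12\langle L(\omega)v,v\rangle+o(|v|^2).\tag{5.3}$$

*Upper estimate.* Fix $\delta>0$. Define $L_\delta=L+\delta I$, and define $\lambda_\delta,\rho_\delta$ accordingly. All error terms in this part are uniform in $\omega_0\in S$. By (5.3), for small $\varepsilon$ the cone $\mathbf C(x^*_{\omega_0},\varepsilon)$ contains
$$\{\omega_0+v:\ v\perp\omega_0,\ \langle L_\delta(\omega_0)v,v\rangle<2\varepsilon\}.$$
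Let $\Sigma$ be the radial projection of this ellipsoid to $S$. Its area is $(1+o(1))\kappa_m(2\varepsilon)^{m/2}(\det L_\delta(\omega_0))^{-1/2}$.

The ellipsoid contains an $m$-dimensional ball of radius $\sqrt{2\varepsilon/\lambda_\delta(\omega_0)}$ about $\omega_0$. A unit vector $\nu$ that is positive on the cone therefore satisfies
$$\langle\nu,\omega_0\rangle\ge(1-o(1))\sqrt{2\varepsilon/\lambda_\delta(\omega_0)}.$$
By symmetry, $\int_\Sigma\omega\,d\omega$ is parallel to $\omega_0$. Since $\rho_\delta$ is positive and continuous, we obtain
$$\int_\Sigma\langle\nu,\omega\rangle\rho_\delta(\omega)\,d\omega\ge(1-o(1))\kappa_m(2\varepsilon)^{n/2}.$$
Apply Lemma 3.1 with $d\mu=\rho_\delta\,d\omega$, let $\varepsilon\to0$, and then let $\delta\to0$. This proves that the upper limit in (5.2) is at most the right-hand side.

*Lower estimate.* Fix $\nu=e_n$ and a sequence $\varepsilon\to0$. Along this sequence, put
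$$\mathcal Y(D)=\liminf(2\varepsilon)^{n/2}Y_{\nu,\varepsilon}(D).$$
For $b\in\mathbb R^m$, let $J(b)=\sqrt{1+|b|^2}$ and $\omega(b)=(b,1)/J(b)$, so that $d\omega=J^{-n}db$. We regard $L,\lambda,\rho$ as functions of $b$, and set $g=\rho/(\kappa_mJ^{n+1})$.

Suppose that $g(b)>0$, so that $L(b)$ is positive definite. By (5.3) and convexity, for small $\varepsilon$ the cone $\mathbf C(x^*_{\omega(b)},\varepsilon)$ has an admissible slope set $A_\varepsilon(b)$. Moreover, $(A_\varepsilon(b)-b)/\sqrt{2\varepsilon}$ converges in Hausdorff distance to a centered open ellipsoid $T(b)$. This ellipsoid is the image of $\{v:\langle L(b)v,v\rangle<1\}$ under the derivative at $0$ of the map taking $v$ to the slope of $\omega(b)+v$. It depends continuously on $b$, and
$$|T(b)|=\kappa_mJ(b)^n(\det L(b))^{-1/2}.$$

A unit eigenvector of $L(b)$ for $\lambda(b)$ has the form
$$v_0=\frac{(u,-\langle u,b\rangle)}{\sqrt{1+\langle u,b\rangle^2}},\qquad|u|=1.$$
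If $a$ is the slope of $\omega(b)+v$, then
$$\frac{\langle u,a-b\rangle}{\sqrt{1+\langle u,b\rangle^2}}=\langle v_0,(a,1)\rangle=J(b)\langle v_0,v\rangle(1+O(|v|)).$$
Thus the width of $A_\varepsilon(b)$ in direction $u$ is asymptotic to $2J(b)\sqrt{1+\langle u,b\rangle^2}\sqrt{2\varepsilon/\lambda(b)}$. Lemma 4.4 shows that every open $D\supset\operatorname{cl}A_\varepsilon(b)$ satisfies
$$\sqrt{2\varepsilon}\,Y(D)\ge(1-o(1))\frac{\sqrt{\lambda(b)}}{J(b)}=(1-o(1))\,g(b)|T(b)|.\tag{5.4}$$

We apply (4.1) at two scales. Fix $\eta>0$. Each $a$ with $g(a)>0$ has an open neighborhood $O_a\subset\{g>0\}$ on which
$$\operatorname{cl}T(b)\subset(1+\eta)T(a),\qquad|T(a)|\le(1+\eta)^m|T(b)|.$$
Let $D\subset O_a$ be open, and take $H=\sqrt{2\varepsilon}(1+\eta)T(a)$. For each $b\in D$, we have $\operatorname{cl}A_\varepsilon(b)\subset D\cap(H+b)$ for all small $\varepsilon$. By (4.1), (5.4), and Fatou's lemma,
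$$\mathcal Y(D)\ge(1+\eta)^{-2m}\int_Dg.\tag{5.5}$$

Next let $F\subset\{g>0\}$ be compact, and take $H=(-r,r)^m$, independent of $\varepsilon$. For small $r$, every $H+y$ with $y\in F$ lies in some $O_a$. By (4.1), Fatou's lemma, and (5.5),
$$\mathcal Y(\mathbb R^m)\ge(1+\eta)^{-2m}\int_F\Big(\frac1{|H|}\int_{H+y}g\Big)\,dy.$$
Let $r\to0$, let $\eta\to0$, and exhaust $\{g>0\}$ by compact sets. We obtain
$$\mathcal Y(\mathbb R^m)\ge\int_{\mathbb R^m}g=\frac1{\kappa_m}\int_S\rho(\omega)\langle\nu,\omega\rangle_+\,d\omega.$$

For a polytope $P$, summation over its facets gives $\sum_F\mathcal H(F)\langle\nu_F,\omega\rangle_+=b_P(\omega)$. Proposition 4.3, with polytopes increasing to $Q$, now proves the lower estimate.

Finally, $L$ is positive definite in the direction of a point of $\mathbf U$ farthest from the origin, so the integral in (5.2) is positive. For the Euclidean norm $L=I$, and Cauchy's formula applies. □

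## 6. Arbitrary norms and optimality condition

Without smoothness, different supporting cones can have very different sizes. Nevertheless, the following bounds always hold.

**Theorem 6.1** *For every norm on $\mathbb R^n$, $n\geq2$, there are $c,C>0$ such that*
$$c\,\varepsilon^{-1}\le M(\varepsilon)\le C\varepsilon^{-n/2},\qquad0<\varepsilon<1.$$
*In particular, $M(\varepsilon)$ has order $\varepsilon^{-1}$ for every norm on the plane. It has the same order for every polyhedral norm in any dimension.*

**Proof:** The upper bounds follow from Theorem 3.2; for a polyhedral norm, take $\mathcal N$ to be the vertex set of $\mathbf B$. Since $M(\varepsilon)\ge\mathcal H(\partial Q)$, it remains to prove the lower bound for $\varepsilon\le1/4$.

First let $n=2$. Assume (2.1), and rotate so that $\|e_2\|=1$. Put $\varphi(a)=\|(a,1)\|$, and for $|p|\le1/2$ put $k(p)=\min_a(\varphi(a)-pa)\in(0,1]$. The functional $x_p^*=(p,k(p))$ belongs to $\mathbf U^*$, and it is at most $\|z\|/2$ when $z_2\le0$. Hence $\mathbf C(x_p^*,\varepsilon)=\Gamma(I_p)$, where
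$$I_p=\{a:\varphi(a)-pa-k(p)<\varepsilon\varphi(a)\}.$$

On this interval $\frac34\varphi<\frac12\varphi+1$. Thus $\varphi<4$ on $I_p$, and $I_p\subset(-4,4)$. Since $\varphi$ is Lipschitz and $\varphi\ge1$, we also have $|I_p|\ge c\varepsilon$. If $[a,b]\subset\operatorname{cl}I_p$ with $a<b$, then
$$\Big|p-\frac{\varphi(b)-\varphi(a)}{b-a}\Big|\le\frac{4\varepsilon}{b-a},\tag{6.1}$$
because $\varphi(t)-pt-k(p)\in[0,4\varepsilon]$ for $t=a$ and $t=b$.

Select intervals $I_1,I_2,\dots$ from this family so that their fivefold dilates are disjoint. At each step, choose one whose length $w_j$ is at most twice the infimum of the lengths still available. The process is finite. For every $p$, there is then a $j$ such that $5I_p$ meets $5I_j$ and $|I_p|\ge w_j/2$; assign $p$ to such a $j$.

Fix $j$ and an integer $l\ge0$. Consider those $p$ assigned to $j$ for which $2^{l-1}w_j\le|I_p|<2^lw_j$. Each such $I_p$ lies within $6\cdot2^lw_j$ of the center of $I_j$. Its closure therefore contains one of 48 fixed grid intervals of length $2^{l-2}w_j$. By (6.1), these values of $p$ have outer measure at most $C2^{-l}\varepsilon/w_j$. Summing over $l$ and $j$ gives
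$$1\le C\varepsilon\sum_j1/w_j.$$
Apply (4.2) to $\Delta_j=\frac32I_j$. By Lemma 4.4, $Y(\mathbb R)\ge\sum_j1/w_j\ge c/\varepsilon$. Proposition 4.3, applied to a small square in $Q$, proves the planar case.

For $n\ge3$, equip $\mathbb R^2$ with the quotient norm induced by the coordinate projection $\Pi:\mathbb R^n\to\mathbb R^2$. If $y^*$ is a unit functional for this norm, then $\Pi^*y^*\in\mathbf U^*$, and $\Pi$ maps $\mathbf C(\Pi^*y^*,\varepsilon)$ into $\mathbf C(y^*,\varepsilon)$. Consequently,
$$G_\varepsilon(\Omega_0\times[0,r]^{n-2})\supset G_\varepsilon(\Omega_0)\times[0,r]^{n-2}.$$
Take $\Omega_0\subset[0,r]^2$, where a translate of $[0,r]^n$ lies in $Q$. The set $G_\varepsilon(\Omega_0)$ is rectifiable by the proof of Lemma 3.1, so the area of the product is $r^{n-2}$ times its length. The planar case now gives the result. □

The two extreme exponents are attained by polyhedral and by $C^2$ norms. We show that there are no gaps between them.

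**Theorem 6.2** *For every $\gamma\in[1,n/2]$, there is a norm on $\mathbb R^n$ such that $c\varepsilon^{-\gamma}\le M(\varepsilon)\le C\varepsilon^{-\gamma}$ for $0<\varepsilon<1$.*

**Proof:** We may assume that $1<\gamma<n/2$ and that $\varepsilon$ is small. Put $k=n-2$, and choose $r\in(0,1/2)$ with $r^{-2(\gamma-1)}=2^k$. Let $\mathcal T\subset[0,1]$ be the central Cantor set whose $j$th generation consists of $2^j$ intervals of length $r^j$. Define
$$w(a)=(a,|a|^2,1)\in\mathbb R^n,\qquad\mathbf B=\operatorname{co}\{\pm w(a):a\in\mathcal T^k\}.$$
These points span $\mathbb R^n$, so $\mathbf B$ is the unit ball of a norm. Whenever $r^j$ is comparable to $\sqrt\varepsilon$, the number $2^{jk}$ is comparable to $\varepsilon^{1-\gamma}$.

For $x^*\in\mathbf U^*$, the function $a\mapsto\langle x^*,\pm w(a)\rangle$ is a sum of quadratic polynomials in the separate coordinates, with bounded coefficients. Replacing each coordinate by a suitable endpoint of its $j$th generation interval lowers the value by at most $Cr^{2j}$. Choose the least $j$ with $Cr^{2j}\le\varepsilon/2$. Theorem 3.2(b), applied to the points $\pm w(a)$ with endpoint coordinates, gives $M(\varepsilon)\le C2^{jk}/\varepsilon\le C\varepsilon^{-\gamma}$.

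For the reverse inequality, fix $a\in\mathcal T^k$. Write $z=(y,s,z_n)$, and define
$$\ell_a(z)=s-2\langle a,y\rangle+|a|^2z_n,\qquad\langle x_a^*,z\rangle=z_n-\ell_a(z)/k.$$
Since $\ell_a(w(b))=|a-b|^2\le k$, we have $x_a^*\in\mathbf U^*$.

Express $z\in\mathbf U\cap\mathbf C(x_a^*,\varepsilon)$ as a convex combination of points $\pm w(b)$. The points with a minus sign have total weight less than $\varepsilon$. Over the remaining points, the weighted sum of $|a-b|^2$ is less than $k\varepsilon$. Hence
$$|z-w(a)|\le C\sqrt\varepsilon,\qquad|\ell_a(z)|\le C\varepsilon.$$
The cone therefore has an admissible slope set lying within $C\sqrt\varepsilon$ of $(a,|a|^2)$, and its width in direction $(-2a,1)$ is at most $C\varepsilon$.

Now choose $j$ so that $r^j$ is comparable to $\sqrt\varepsilon$ and exceeds a sufficiently large fixed multiple of it. Let $a$ run over the $2^{jk}$ points whose coordinates are left endpoints of $j$th generation intervals. These points are $r^j$-separated, so the closures of the slope sets lie in cubes satisfying the hypothesis of (4.2). By (4.2), Lemma 4.4, and Proposition 4.3,
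$$M(\varepsilon)\ge c\,2^{jk}/\varepsilon\ge c\varepsilon^{-\gamma}.\qquad\square$$

Finally, we return to the optimality condition in [10, Theorem 4.4]. It provides a weak subgradient $(z^*,\alpha)$ of the objective, with $z^*\ne0$ and $0\le\alpha<\|z^*\|_*$, such that
$$\langle z^*,x-\bar x\rangle+\alpha\|x-\bar x\|\ge0,\qquad\forall x\in\Omega.\tag{6.2}$$
Our results bound the set of points at which this can occur with a prescribed margin, whatever the objective.

**Corollary 6.3** *Let $\Omega\subset Q$ be compact. The points $\bar x\in\Omega$ at which (6.2) has a solution with $z^*\ne0$ and $0\le\alpha\le(1-\varepsilon)\|z^*\|_*$ form a set of $(n-1)$-dimensional measure at most $M(\varepsilon)\le C\varepsilon^{-n/2}$. The bound $M(\varepsilon)$ is best possible.*

**Proof:** Given such a solution, $x^*=-z^*/\|z^*\|_*$ satisfies $\sigma_\Omega(x^*;\bar x)\le1-\varepsilon$. Conversely, this inequality gives (6.2) with $(z^*,\alpha)=(-x^*,1-\varepsilon)$. The set in question is therefore $G_\varepsilon(\Omega)$. □

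We have not determined the exact Euclidean value of $M(\varepsilon)$ for fixed $\varepsilon$ when $n\ge3$.
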